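# Exact Eigenvalues and Optimal Dictionaries for Multi-Dimensional Multiband Signals on Simplex Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We diagonalize exactly a family of multi-dimensional prolate matrices whose arrays and subbands are not Cartesian products. The samples are indexed by the lattice simplex $\{\boldsymbol m\in\mathbb Z^d: m_r\ge0,\ \sum m_r\le N\}$. The frequency torus is divided into $d+1$ polytopal subbands that depend on a bandwidth $w\in(0,1)$. The first is the simplex $\{w\ge f_1\ge\dots\ge f_d\ge0\}$, and in the plane the subbands are two triangles and a hexagon. For all $d$, $N$ and $w$, we prove that the prolate matrices of these subbands share an orthogonal basis of eigen-tensors. Each basis element is built from $N$ real numbers, which form the unique minimizer of an explicit strictly convex function. Its eigenvalue on the first subband is the $d$-th Taylor coefficient of an elementary function of these numbers, and a similar formula covers the other subbands. This gives the optimal dictionary and the exact mean squared error for every power spectrum that is constant on each subband. The proof shows that band-limiting becomes a multiplication operator in the separated variables of a Heisenberg spin chain.

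**Index Terms**—Multi-dimensional signals, multiband signals, discrete prolate spheroidal sequences, eigenvalues, Bethe ansatz

## I. Introduction

The best dictionary for a random signal, in mean squared error (MSE), consists of the leading eigenvectors of its covariance matrix. If the signal has a flat spectrum on a band and is observed on a finite array, that matrix is a prolate matrix. For one interval in one dimension, its eigenvectors are the discrete prolate spheroidal sequences (DPSSs) [2]. For several intervals, merged and modulated DPSSs are nearly optimal [3].

Li, Huang, Liu and Wang [1] carried this theory to several dimensions. For one cubic subband on a rectangular array, the covariance is a Kronecker product, so its eigen-tensors and eigenvalues are known from the 1-D case. For parallelepipedic subbands the dimensions are coupled. There they bounded the number of intermediate eigenvalues, but did not determine any eigenvalue or atom.

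Sharper counting results are now available for prolate matrices [4], [5] and for general continuous domains [6], [7]. Exact structure is much rarer. Apart from products, the Euclidean examples in the literature that we know are balls [8] and other quadrics [9], where a commuting differential operator exists. In 1-D, the commuting operator has also been treated by the Bethe ansatz [10]. A commuting operator helps to find eigenvectors, but its eigenvalues are not the concentration eigenvalues that govern the MSE.

In this paper we solve a coupled problem exactly, in every dimension and at every size. The array is a lattice simplex of side $N$, and the subbands are the $d+1$ polytopes defined in Section III. Our contributions are as follows.

- We construct a unitary change of variables under which limiting to any of these subbands becomes multiplication by an explicit function.
- We find all eigen-tensors and eigenvalues. For the subband $\{w\ge f_1\ge\dots\ge f_d\ge 0\}$, the $\binom{N+d}{d}$ eigenvalues are
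$$
\lambda=\frac1{d!}\,\frac{\mathrm d^d}{\mathrm dt^d}\left[e^{wt}\prod_{j=1}^N\frac{u_j^2+\frac14}{(u_j+\frac t{2\pi})^2+\frac14}\right]_{t=0},\tag{1}
$$
where $(u_1,\dots,u_N)$ runs over the minimizers of $\binom{N+d}{d}$ explicit strictly convex functions. Each eigenvalue thus comes from a problem in $N$ unknowns, whatever the dimension.
- We show that the product law for the eigenvalues of cubic subbands has an exact counterpart here.

We have not found (1) in the literature even for $d=1$, where it describes the DPSS eigenvalues.

Our tools come from integrable spin chains. The matrices (6) and the equations (11) below are the Lax matrices and Bethe equations of the noncompact Heisenberg chain [11], [14]. The change of variables is Sklyanin's separation of variables [12], with a rotated matrix entry as in [13]. The measure (9) is the Sklyanin measure, computed in [14] and rederived in twisted form in [15] by a contour shift that we also use. The convexity argument is due to Yang and Yang [16], and a pairing of residues like that in Appendix C appears in [17]. For $d=1$, Theorem 1 is closely related to Rosenblum's diagonalization of Toeplitz operators [18]. What we add is the form that multi-dimensional band-limiting takes in the separated variables, and the eigenvalue formulas that follow.

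Section II recalls the 1-D and cubic cases. Section III defines the model, Section IV states the results, and Section V concludes. The proofs are in the appendices.

Boldface letters denote vectors, matrices and tensors, and $i=\sqrt{-1}$. We write $[t^d]F$ for the coefficient of $t^d$ in the Taylor series of $F$ at $0$, and
$$q_s(t)=t+s(1-t).$$

## II. Preliminaries on 1-D Signals and Cubic Subbands

### A. Band-Pass Signal

Take $N+1$ consecutive samples of a stationary signal whose power spectrum is the indicator of $[0,w]$. Their covariance is
$$\boldsymbol B[m,n]=\int_0^w e^{2\pi if(m-n)}\,\mathrm df.$$
Its eigenvectors are modulated DPSSs of half-bandwidth $w/2$, and its eigenvalues $\lambda^{(0)},\dots,\lambda^{(N)}$ lie in $(0,1)$ [2].

### B. Cubic Subbands

On the array $\{0,\dots,N\}^d$, the subband $[0,w]^d$ has covariance $\boldsymbol B^{\otimes d}$, as used in [1]. More generally, let $\boldsymbol B_k^{\square}$ be the covariance for the set of frequencies in $[0,1)^d$ with exactly $k$ coordinates outside $[0,w]$. Then
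$$
\sum_{k=0}^d s^k\boldsymbol B_k^{\square}=\big(\boldsymbol B+s(\boldsymbol I-\boldsymbol B)\big)^{\otimes d}
\quad\text{has eigenvalues}\quad\prod_{a=1}^d q_s\big(\lambda^{(l_a)}\big).\tag{2}
$$
So these $d+1$ matrices have a common eigenbasis, and each eigenvalue is found from a problem whose size does not grow with $d$. We will obtain both properties, and the product law in (2), without a Kronecker product.

## III. Multi-Dimensional Multiband Signal on a Simplex Array

Fix $d\ge1$, $N\ge0$ and $w\in(0,1)$. The array is
$$
\mathcal N=\{\boldsymbol m\in\mathbb Z^d:\ m_r\ge0,\ m_1+\dots+m_d\le N\},\qquad|\mathcal N|=\tbinom{N+d}{d}.\tag{3}
$$
For $\boldsymbol f\in[0,1)^d$, put $f_0=w$ and $f_{d+1}=0$. The subbands are
$$
\mathbb W_k=\{\boldsymbol f:\ f_r<f_{r+1}\text{ for exactly }k\text{ indices }r\in\{0,\dots,d\}\},\qquad 0\le k\le d.\tag{4}
$$
They partition the frequency torus. The first and last are the simplices
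$$\mathbb W_0=\{w\ge f_1\ge\dots\ge f_d\ge0\},\qquad \mathbb W_d=\{w<f_1<\dots<f_d<1\}.$$
As in [19], the fractional parts $\theta_r$ of $f_r-f_{r+1}$ identify $\mathbb W_k$ with the slice $\sum\theta_r=w+k$ of the cube $[0,1)^{d+1}$. Hence each subband is a convex polytope modulo $\mathbb Z^d$. For $d=2$, the subband $\mathbb W_1$ is a hexagon.

The prolate matrix of $\mathbb W_k$ is
$$
\boldsymbol B_k[\boldsymbol m,\boldsymbol n]=\int_{\mathbb W_k}e^{2\pi i\langle\boldsymbol f,\boldsymbol m-\boldsymbol n\rangle}\,\mathrm d\boldsymbol f,\qquad\boldsymbol m,\boldsymbol n\in\mathcal N.\tag{5}
$$
A stationary signal with power spectrum $c_k\ge0$ on $\mathbb W_k$ has covariance $\sum_kc_k\boldsymbol B_k$.

We identify a tensor $\boldsymbol x\in\mathbb C^{\mathcal N}$ with the polynomial $X=\sum\boldsymbol x[\boldsymbol m]z_1^{m_1}\cdots z_d^{m_d}$. The signal space is then the space $\mathcal P_N$ of polynomials of total degree at most $N$. With $z_r=e^{-2\pi if_r}$, we have
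$$\boldsymbol x'^H\boldsymbol B_k\boldsymbol x=\int_{\mathbb W_k}X\overline{X'}\,\mathrm d\boldsymbol f.$$

We now define the operator that generates the eigen-tensors. Let $\omega=e^{-i\pi w}$, $p=\omega^2$ and $\partial_r=\partial/\partial z_r$. Set
$$
L_r(v)=\begin{pmatrix}v-i(z_r\partial_r+\frac12)&i\partial_r\\-iz_r(z_r\partial_r+1)&v+i(z_r\partial_r+\frac12)\end{pmatrix},\tag{6}
$$
$$
G(v)=L_1(v)\cdots L_d(v),\qquad S(v)=\frac1{1-p}\begin{pmatrix}-p&1\end{pmatrix}G(v)\begin{pmatrix}1\\1\end{pmatrix}.\tag{7}
$$
Thus $S(v)$ is a monic polynomial of degree $d$ in $v$. Its coefficients are operators on $\mathbb C[z_1,\dots,z_d]$ that raise the degree by at most one. They commute with each other, as recalled in Appendix A.

## IV. Main Result

Section IV-A changes variables so that all the band-limiting operators become multiplications. Section IV-B gives the eigen-tensors and eigenvalues. Section IV-C applies them to approximation. Every statement concerns the array (3) and the subbands (4), and holds for all $d\ge1$, $N\ge0$ and $w\in(0,1)$.

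### A. Separation of Variables for the Band-Limiting Operators

Let $\mathcal S$ be the space of symmetric polynomials in $y_1,\dots,y_d$. Let $\mathcal S_M$ consist of those of degree at most $M$ in each variable, and put $\beta(v)=\prod_a(v-y_a)$. The space $\mathcal S_M$ has dimension $\binom{M+d}{d}$ and is spanned by the products $\beta(v_1)\cdots\beta(v_M)$ with real $v_j$.

The non-leading coefficients of $\beta$ generate $\mathcal S$ freely, and the coefficients of $S$ commute. So there is a unique linear map $R:\mathcal S\to\mathbb C[z_1,\dots,z_d]$ with
$$
R1=1,\qquad R\big(\beta(v)\Phi\big)=S(v)R\Phi.\tag{8}
$$
It maps $\mathcal S_M$ into $\mathcal P_M$. Define
$$\sigma(y)=\frac1{1+e^{-2\pi y}},\qquad\rho(y)=\frac{e^{2\pi wy}}{1+e^{2\pi y}},$$
and let $\nu$ be the probability measure on $\mathbb R^d$ with density proportional to
$$
\prod_{a<b}(y_b-y_a)\big(\sigma(y_b)-\sigma(y_a)\big)\prod_{a=1}^d\rho(y_a).\tag{9}
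$$

**Theorem 1.** *The map $R$ is a bijection from $\mathcal S_N$ onto $\mathcal P_N$. For all $\Phi,\Psi\in\mathcal S$ and $s\in\mathbb C$,*
$$
\sum_{k=0}^ds^k\int_{\mathbb W_k}R\Phi\,\overline{R\Psi}\,\mathrm d\boldsymbol f=\int_{\mathbb R^d}\Phi\,\overline\Psi\,\prod_{a=1}^dq_s\big(\sigma(y_a)\big)\,\mathrm d\nu.\tag{10}
$$

*Proof.* See Appendix A.

The case $s=1$ says that $R$ is an isometry. The case $s=0$ says that limiting to the simplex $\mathbb W_0$ corresponds to multiplying by $\sigma(y_1)\cdots\sigma(y_d)$.

### B. Eigenvalues and Eigen-Tensors

The eigen-tensors are indexed by the subsets $\kappa=\{\kappa_1<\dots<\kappa_N\}$ of $\{0,1,\dots,N+d-1\}$. There are $|\mathcal N|$ of them.

**Lemma 2.** *For each $\kappa$, the system*
$$
(d+1)\arctan(2u_j)+\sum_{l=1}^N\arctan(u_j-u_l)=\pi\Big(\kappa_j+w-\frac{N+d}2\Big),\qquad1\le j\le N,\tag{11}
$$
*has exactly one solution in $\mathbb R^N$, and $u_1<\dots<u_N$. With $\Theta(t)=\int_0^t\arctan$, this solution minimizes the strictly convex function*
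$$
Y_\kappa(\boldsymbol u)=\sum_j\Big[\frac{d+1}2\Theta(2u_j)-\pi\Big(\kappa_j+w-\frac{N+d}2\Big)u_j\Big]+\sum_{j<l}\Theta(u_j-u_l).\tag{12}
$$

*Proof.* See Appendix B.

From this solution, form a tensor $\boldsymbol x_\kappa$ with polynomial $X_\kappa$, and a polynomial $E_\kappa$ of degree $d$:
$$
X_\kappa=S(u_1)\cdots S(u_N)1,\qquad
E_\kappa(\vartheta)=[t^d]\Bigg(e^{\vartheta t}\prod_{j=1}^N\frac{u_j^2+\frac14}{(u_j+\frac t{2\pi})^2+\frac14}\Bigg).\tag{13}
$$

**Theorem 3.** *The tensors $\boldsymbol x_\kappa$ form an orthogonal basis of $\mathbb C^{\mathcal N}$. For $0\le k\le d$, we have $\boldsymbol B_k\boldsymbol x_\kappa=\lambda_k(\kappa)\boldsymbol x_\kappa$, where*
$$
\lambda_k(\kappa)=\sum_{l=0}^k(-1)^l\binom{d+1}lE_\kappa(w+k-l).\tag{14}
$$
*In particular, the eigenvalues of $\boldsymbol B_0$ are the numbers $E_\kappa(w)$ displayed in (1).*

*Proof.* See Appendix C.

The next theorem is the counterpart of (2).

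**Theorem 4.** *For each $\kappa$ there are numbers $0<\alpha_1<\dots<\alpha_d<1$ such that*
$$
\sum_{k=0}^d\lambda_k(\kappa)s^k=\prod_{a=1}^dq_s(\alpha_a).\tag{15}
$$
*Different sets $\kappa$ give different vectors $(\lambda_0(\kappa),\dots,\lambda_d(\kappa))$.*

*Proof.* See Appendix C.

Thus $\lambda_0=\alpha_1\cdots\alpha_d$, and the energy of each eigen-tensor is spread over the subbands like a sum of $d$ independent Bernoulli variables. The common eigenbasis is unique up to order and scaling.

For $d=1$, Theorem 3 gives the DPSS eigenvalues as
$$\lambda=w-\frac1\pi\sum_{j=1}^N\frac{u_j}{u_j^2+1/4}.$$

For a 2-D example, take $d=N=2$ and $w=1/2$. The set $\kappa=\{1,2\}$ gives $u_2=-u_1=\frac12\tan\frac\pi8$, and (14) gives $\lambda_1=\frac34+\frac{1+\sqrt2}{\pi^2}$. The six sets $\kappa$ together give the spectrum for the hexagonal subband:
$$\frac34+\frac{1\pm\sqrt2}{\pi^2}\ \text{ (once each)},\qquad\frac34-\frac{1\pm\sqrt{17}}{2\pi^2}\ \text{ (twice each)}.$$
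As a check, (5) gives the diagonal entries $3/4$ and exactly $24$ nonzero off-diagonal entries, each of modulus $\pi^{-2}$. The trace and the Frobenius norm agree with this list.

### C. Approximation of Multiband Signals

**Corollary 5.** *Let a zero-mean stationary signal have power spectrum $c_k\ge0$ on $\mathbb W_k$, and observe it on $\mathcal N$. Put $\mu_\kappa=\sum_kc_k\lambda_k(\kappa)$. Among all dictionaries of $n\le|\mathcal N|$ atoms, the MSE of orthogonal projection is minimized by the $n$ tensors $\boldsymbol x_\kappa$ with the largest $\mu_\kappa$. The minimum is the sum of the remaining $\mu_\kappa$.*

*Proof.* Theorem 3 diagonalizes the covariance $\sum_kc_k\boldsymbol B_k$, so this is principal component analysis. ∎

No prolate matrix has to be formed. Once (11) is solved, all $d+1$ eigenvalues of one atom take $O(Nd+d^2)$ arithmetic operations. The atom itself takes $O(Nd|\mathcal N|)$ operations, by applying the factors in (7) one at a time.

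The results carry over to three related settings. A common translation of the subbands modulates the atoms. Replacing $(\mathcal N,\mathbb W_k)$ by $(U\mathcal N,U^{-T}\mathbb W_k)$ with $U\in GL_d(\mathbb Z)$ relabels the matrices. Cartesian products of such configurations give Kronecker products.

## V. Conclusion

For a simplex array and the subbands (4), every eigen-tensor and every concentration eigenvalue is an explicit function of the minimizer of a convex function of $N$ variables. Coupling between the dimensions therefore does not prevent an exact description of the optimal dictionary.

The method needs the array and the subbands to be matched as in (3) and (4). It does not cover the sheared parallelepipeds on rectangular arrays studied in [1]. We also give no rule for sorting the eigenvalues by $\kappa$ without evaluating them.

## Appendix A: Proof of Theorem 1

Both sides of (10) are polynomials in $s$, so we take $s>0$. Write
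$$\langle X,X'\rangle_s=\sum_ks^k\int_{\mathbb W_k}X\overline{X'}\,\mathrm d\boldsymbol f.$$
We show that the two sides of (10) obey the same recursion in the degree, and then compare their initial values.

### A. Two symmetric operators

Introduce one more variable $z_{d+1}$, and set
$$
\mathcal T(v)=\operatorname{tr}\big(KL_1(v)\cdots L_{d+1}(v)\big),\qquad K=\operatorname{diag}(\omega,\bar\omega).\tag{16}
$$
In a product of the $L_r$, the diagonal entries preserve the degree of a homogeneous polynomial. The $(1,2)$ entry lowers it by one, and the $(2,1)$ entry raises it by one. So $\mathcal T(v)$ acts on homogeneous polynomials of degree $M$. Setting $z_{d+1}=1$ turns it into an operator $\mathcal T_M(v)$ on $\mathcal P_M$.

**Lemma 6.** *For real $v$, the operators $S(v)$ and $\mathcal T_M(v)$ are symmetric for $\langle\cdot,\cdot\rangle_s$.*

*Proof.* Regard $\partial_r=\frac i{2\pi}z_r^{-1}\partial/\partial f_r$ as an operator on the torus. Then $z_r\partial_r$ is formally self-adjoint, and $\partial_r^*=z_r(z_r\partial_r+1)$. Hence the entrywise adjoint of $L_r(v)$ is $\Sigma L_r(v)\Sigma$, where $\Sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Entries with different $r$ commute, so the same holds for products. It follows from (7) and (16) that $S(v)$ and $\mathcal T(v)$ are formally self-adjoint, on the tori of dimension $d$ and $d+1$ respectively.

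Put $f_0=f_{d+1}+w$, where $f_{d+1}=0$ in the case of $S$, and $f_{d+1}$ is a variable in the case of $\mathcal T$. For real arguments, define
$$H_r=s^{-\lfloor f_r-f_{r+1}\rfloor},\qquad H=H_0H_1\cdots H_d.$$
The function $H$ is periodic and invariant under a common shift of all the $f_r$. When $f_{d+1}=0$, it equals $s^k$ on $\mathbb W_k$. It therefore suffices to prove that $O(H\varphi)=H\,O\varphi$ as distributions, for smooth $\varphi$ and for $O=S(v)$ or $\mathcal T(v)$.

Let $a_r=(1,z_r)^T$ and $b_r=(-z_r,1)$, so that $b_ra_{r+1}=z_{r+1}-z_r$. With $v_+=v+i/2$, equation (6) reads $L_r=v_++i\,a_r\partial_rb_r$ as a product of operators. Thus
$$
L_rL_{r+1}=v_+^2+iv_+\big(a_r\partial_rb_r+a_{r+1}\partial_{r+1}b_{r+1}\big)-a_r\partial_r(z_{r+1}-z_r)\partial_{r+1}b_{r+1}.\tag{17}
$$
The derivatives $\partial_rH_r$ and $\partial_{r+1}H_r$ are opposite measures supported on $\{z_r=z_{r+1}\}$. On that set $a_rb_r=a_{r+1}b_{r+1}$, so the middle term of (17) commutes with $H_r$. The factor $z_{r+1}-z_r$ annihilates both measures, so the last term commutes with $H_r$ as well. The other factors of $O$ do not involve $f_r$ or $f_{r+1}$.

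It remains to treat the ends of the chain. For $S$, note that $(1-p)S=b_0L_1\cdots L_da_{d+1}$, with the constants $z_0=p$ and $z_{d+1}=1$. The operators
$$b_0L_1=v_+b_0+i(z_1-z_0)\partial_1b_1,\qquad L_da_{d+1}=v_+a_{d+1}+ia_d\partial_d(z_{d+1}-z_d)$$
commute with $H_0$ and $H_d$, respectively. For $\mathcal T$, the matrix $L_0=K^{-1}L_{d+1}K$ is (6) in the variable $z_0=pz_{d+1}$. Since $\mathcal T=\operatorname{tr}(KL_0L_1\cdots L_d)$, equation (17) applies with $r=0$.

We have shown that $O(H_r\varphi)=H_rO\varphi$ for each $r$. The $d+1$ differences $f_r-f_{r+1}$ add up to $w\notin\mathbb Z$. So near any point at most $d$ of the $H_r$ jump, and their arguments are part of a linear coordinate system. By mollifying in the other coordinates, the identity for $H_r$ extends to distributions $\varphi$ that depend smoothly on the coordinate $f_r-f_{r+1}$. The factors of $H$ can therefore be moved past $O$ one at a time. ∎

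### B. The action on symmetric polynomials

Put $A_-=G_{11}+G_{12}$ and $A_+=G_{22}-pG_{12}$. Since $\partial_r1=0$, we have $A_\pm(v)1=(v\pm i/2)^d$. On homogeneous polynomials of degree $M$, the operator $z_{d+1}\partial_{d+1}$ acts as $M-\sum_{r\le d}z_r\partial_r$. Multiplying out the last factor in (16) gives
$$
\mathcal T_M(v)=\omega\big(v-\tfrac i2\big)A_-(v)+\bar\omega\big(v+\tfrac i2\big)A_+(v)+i\bar\omega(1-p)S(v)\Big(M-\sum_{r\le d}z_r\partial_r\Big).\tag{18}
$$
Expanding (16) in powers of $v$ shows that $\mathcal T_M(v)-\tau_M(v)$ has degree less than $d$, where
$$
\tau_M(v)=2\cos(\pi w)\,v^{d+1}-(2M+d+1)\sin(\pi w)\,v^d.\tag{19}
$$

We use the standard Yang–Baxter relation
$$
(u-v)\big[G_{ab}(u),G_{ce}(v)\big]=i\big(G_{cb}(u)G_{ae}(v)-G_{cb}(v)G_{ae}(u)\big).\tag{20}
$$
For a single factor (6), it says that the entries of $-iL_r(0)$ obey the commutation relations of $\mathfrak{gl}_2$, which is checked directly. It passes to matrix products of factors whose entries commute with each other [11], [20, Ch. 1].

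By linearity, the row and column indices in (20) may be replaced by constant vectors. This gives $[S(u),S(v)]=0$ and
$$
(v-u)A_\pm(v)S(u)=(v-u\pm i)S(u)A_\pm(v)\mp iS(v)A_\pm(u).\tag{21}
$$

Let $\ell_a(v)=\prod_{b\ne a}\frac{v-y_b}{y_a-y_b}$, and let $\boldsymbol e_a$ be the $a$-th unit vector. For $\Phi\in\mathcal S$, define
$$
\hat A_\pm(v)\Phi=\beta(v)\Phi+\sum_a\ell_a(v)\big(y_a\pm\tfrac i2\big)^d\,\Phi(\boldsymbol y\pm i\boldsymbol e_a).
$$
This belongs to $\mathcal S$, because its product with $\Delta=\prod_{a<b}(y_b-y_a)$ is an antisymmetric polynomial. Lagrange interpolation gives $\hat A_\pm(v)1=(v\pm i/2)^d$.

Relation (21) also holds with $\hat A_\pm$ and $\beta$ in place of $A_\pm$ and $S$. Indeed, applied to $\Phi$, both sides are polynomials in $v$ of degree $d+1$ with the same leading coefficient, and they agree at $v=y_1,\dots,y_d,u$. Induction on the number of factors $\beta(u)$ now gives
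$$
A_\pm(v)R=R\hat A_\pm(v).\tag{22}
$$

Next define a difference operator on polynomials in one variable:
$$\mathcal DF(y)=\omega\big(y-\tfrac i2\big)^{d+1}F(y-i)+\bar\omega\big(y+\tfrac i2\big)^{d+1}F(y+i).$$
Let $\delta=\mathcal D1$, which has real coefficients, and let $\mathcal D_a$ denote $\mathcal D$ acting in $y_a$. Set
$$
\hat{\mathcal T}_M(v)\Phi=\tau_M(v)\Phi+\sum_a\ell_a(v)\big(\mathcal D_a-\tau_M(y_a)\big)\Phi.\tag{23}
$$

**Lemma 7.** *The operator $\hat{\mathcal T}_M(v)$ preserves $\mathcal S_M$, and $\mathcal T_M(v)R=R\hat{\mathcal T}_M(v)$ on $\mathcal S_M$. Moreover,*
$$
\hat{\mathcal T}_M(v)1=\delta(v)-2M\sin(\pi w)\,\beta(v).\tag{24}
$$

*Proof.* Direct expansion gives
$$(\mathcal D-\tau_M)y^j=2(M-j)\sin(\pi w)\,y^{j+d}+\text{lower powers}.$$
So $\mathcal D-\tau_M$ maps polynomials of degree at most $M$ to polynomials of degree at most $M+d-1$. The polynomial $\Delta\ell_a$ does not involve $y_a$, and has degree at most $d-1$ in each other variable. Hence, for $\Phi\in\mathcal S_M$, the antisymmetric polynomial $\Delta\hat{\mathcal T}_M(v)\Phi$ has degree at most $M+d-1$ in each variable. This proves the first claim. The case $j=0$ and Lagrange interpolation give (24).

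Both $\hat{\mathcal T}_M(v)\Phi$ and $\omega(v-\frac i2)\hat A_-(v)\Phi+\bar\omega(v+\frac i2)\hat A_+(v)\Phi$ equal $\mathcal D_a\Phi$ at $v=y_a$. Their difference is therefore divisible by $\beta(v)$ in $\mathcal S[v]$. By (8), (18) and (22),
$$\mathcal T_M(v)R\Phi-R\hat{\mathcal T}_M(v)\Phi=S(v)V(v)$$
for some polynomial $V(v)$ with coefficients in $\mathbb C[z_1,\dots,z_d]$. The left side has degree less than $d$ in $v$, while $S(v)$ is monic of degree $d$. Hence $V=0$. ∎

### C. A recursion shared by both sides

Call a linear functional $J$ on $\mathcal S$ *admissible* if
$$J\big(\hat{\mathcal T}_M(v)\Phi\big)=J\big(\Phi\cdot\hat{\mathcal T}_M(v)1\big)\qquad\text{for all }M\ge1,\ \Phi\in\mathcal S_M,\ v\in\mathbb R.$$
By (24), such a functional satisfies
$$
2M\sin(\pi w)\,J\big(\beta(v)\Phi\big)=J\big(\delta(v)\Phi-\hat{\mathcal T}_M(v)\Phi\big).\tag{25}
$$
The argument on the right lies in $\mathcal S_M$, and the products $\beta(v)\Phi$ span $\mathcal S_{M+1}$. Thus an admissible functional is determined by its values on $\mathcal S_1$.

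Define
$$J_s(\Phi)=\langle R\Phi,1\rangle_s,\qquad I_s(\Phi)=\int\Phi\prod_aq_s(\sigma(y_a))\,\mathrm d\nu.$$
The symmetry of $S$ gives
$$
\langle R\Phi,R\Psi\rangle_s=J_s(\Phi\overline\Psi),\tag{26}
$$
where $\overline\Psi$ has the conjugated coefficients. Lemmas 6 and 7 then show that $J_s$ is admissible, because (24) has real coefficients.

For $I_s$ we need a residue formula. Write
$$\nabla P(y)=\omega P\big(y-\tfrac i2\big)-\bar\omega P\big(y+\tfrac i2\big),\qquad\zeta(\eta)=\frac1{1-e^{-2\pi\eta}}.$$
For a polynomial $h$, put $g=h(\sigma)\rho$. Then
$$\omega g\big(\eta+\tfrac i2\big)=\bar\omega g\big(\eta-\tfrac i2\big)=e^{2\pi w\eta}(1-\zeta)h(\zeta)=:\tilde h(\eta).$$
In the strip $|\operatorname{Im}\eta|\le\frac12$, the function $\tilde h$ decays exponentially. Its only pole there is at $0$, of order $\deg h+1$. Let $P$ be meromorphic near this strip, with polynomial growth at infinity and finitely many poles, none on the boundary. Shifting contours gives
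$$
\int_{\mathbb R}\nabla P\cdot h(\sigma)\,\rho\,\mathrm dy=\Big(\int_{\mathbb R-i/2}-\int_{\mathbb R+i/2}\Big)P\tilde h\,\mathrm d\eta=2\pi i\sum_{|\operatorname{Im}\eta|<1/2}\operatorname{Res}\,P\tilde h.\tag{27}
$$

For any polynomial $F$, we have $\mathcal DF-\delta F=\nabla P$ with
$$P(\eta)=\eta^{d+1}\big(F(\eta-\tfrac i2)-F(\eta+\tfrac i2)\big).$$
By (27), $\mathcal DF-\delta F$ integrates to zero against $h(\sigma)\rho$ whenever $\deg h\le d$. Now (23) gives
$$\hat{\mathcal T}_M(v)\Phi-\Phi\cdot\hat{\mathcal T}_M(v)1=\sum_a\ell_a(v)\big(\mathcal D_a-\delta(y_a)\big)\Phi.$$
Apply $I_s$, and integrate the $a$-th term in $y_a$ first. The factor $\Delta\ell_a$ does not involve $y_a$, and the rest of the weight has the form $h(\sigma(y_a))\rho(y_a)$ with $\deg h\le d$. Every term vanishes, so $I_s$ is admissible.

### D. Initial values

Let $s=e^{2\pi\xi}$ with $\xi$ real and nonzero, and put $\rho_s=q_s(\sigma)\rho$. We claim that both $U(v)=I_s(\beta(v))$ and $U(v)=J_s(\beta(v))$ satisfy
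$$
\int_{\mathbb R}U(v)\,\sigma(v)^r\rho_s(v)\,\mathrm dv=0,\qquad0\le r<d.\tag{28}
$$

For $I_s$, we use Andréief's identity
$$\int_{\mathbb R^d}\det[F_j(y_a)]\det[F'_r(y_a)]\,\mathrm d\boldsymbol y=d!\,\det\Big[\int_{\mathbb R} F_jF'_r\Big],$$
valid for any two lists of $d$ functions with integrable products. The product $\Delta\beta(v)$ is the Vandermonde determinant of $y_1,\dots,y_d,v$. Hence $I_s(\beta(v))$ is a positive multiple of the determinant with rows $\big(\int y^j\sigma^r\rho_s\big)_{j=0}^d$ for $0\le r<d$, and last row $(v^j)_{j=0}^d$. This proves (28). The leading $d\times d$ minor is a positive multiple of $I_s(1)>0$. So (28) determines a polynomial of degree at most $d$ up to a scalar.

For $J_s$, write $v_\pm=v\pm i/2$, $z_0=p$ and $z_{d+1}=1$. From (6) and (7),
$$
(1-p)S(v)1=v_+^dz_{d+1}-v_-^dz_0-i\sum_{r=1}^dv_+^{r-1}v_-^{d-r}z_r.\tag{29}
$$
Let $\chi$ be the $1$-periodic function equal to $s^\theta$ for $0\le\theta<1$. Its $l$-th Fourier coefficient is $(s-1)/(2\pi\xi_l)$, where $\xi_l=\xi-il$. We have
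$$H=s^{-w}\prod_{n=0}^d\chi(f_n-f_{n+1}),\qquad z_r=\prod_{n=r}^de^{-2\pi i(f_n-f_{n+1})}.$$
Thus $s^w\langle z_r,1\rangle_s$ is a convolution of $d+1$ functions, evaluated at $w$. Its absolutely convergent Fourier series gives
$$\langle z_r,1\rangle_s=C\sum_{l\in\mathbb Z}p^{-l}\,\xi_l^{-r}\,\xi_{l+1}^{-(d+1-r)},\qquad0\le r\le d+1,$$
with $C$ independent of $r$.

Insert this into (29) and sum the geometric progression in $r$. Since $v_+\xi_{l+1}-v_-\xi_l=i(\xi_l-v_+)=i(\xi_{l+1}-v_-)$, we obtain
$$(1-p)J_s(\beta(v))=C\sum_lp^{-l}\left[\frac{(v_-/\xi_{l+1})^{d+1}}{\xi_{l+1}-v_-}-\frac{(v_+/\xi_l)^{d+1}}{\xi_l-v_+}\right]=C\omega\,\nabla P(v),$$
where
$$P(\eta)=\sum_lp^{-l}\,\frac{(\eta/\xi_l)^{d+1}}{\xi_l-\eta}.$$
In the strip, $P$ has polynomial growth and a zero of order at least $d+1$ at $0$. Its only pole there is a simple one at $\xi$.

Take $h(t)=t^rq_s(t)$ with $r<d$. Then $\tilde h(\xi)=0$, because $\zeta(\xi)=s/(s-1)$ is the zero of $q_s$. So $P\tilde h$ has no pole in the strip, and (27) proves (28).

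It follows that $J_s=c(s)I_s$ on $\mathcal S_1$ for some scalar $c(s)$. By (25), this holds on all of $\mathcal S$.

To see that $c(s)$ is constant, note that the coefficients of $s^0,\dots,s^d$ in $\prod_aq_s(\sigma(y_a))$ are linearly independent bounded symmetric functions. Indeed, they are $\prod_a\sigma(y_a)$ times the elementary symmetric functions of the $e^{-2\pi y_a}$. Since $\nu$ has a finite exponential moment, $\mathcal S$ is dense in the symmetric part of $L^2(\nu)$. So the $d+1$ coefficients of $I_s$ are linearly independent functionals on $\mathcal S$.

Choose $\Phi,\Psi\in\mathcal S$ with $I_s(\Phi)=1$ and $I_s(\Psi)=s^d$ for all $s$. Then $c(s)=J_s(\Phi)$ and $s^dc(s)=J_s(\Psi)$ are both polynomials of degree at most $d$. Hence $c$ is constant, and $J_1(1)=I_1(1)=1$ gives $c=1$.

With (26), this proves (10). Taking $s=1$ shows that $R$ is injective. Since $\dim\mathcal S_N=\dim\mathcal P_N$, it maps $\mathcal S_N$ onto $\mathcal P_N$. ∎

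## Appendix B: Proof of Lemma 2

Since $\Theta''>0$, the function $Y_\kappa$ is strictly convex. Its critical points are the solutions of (11).

Write $\kappa_j=j-1+n_j$, where $0\le n_j\le d$. We have $\Theta(t)/|t|\to\pi/2$ as $|t|\to\infty$, and
$$\tfrac12\sum_{j<l}|u_j-u_l|\ge\tfrac12\sum_{j<l}(u_l-u_j)=\sum_j\Big(j-\frac{N+1}2\Big)u_j.$$
Therefore
$$\lim_{t\to\infty}\frac{Y_\kappa(t\boldsymbol u)}{\pi t}\ge\sum_j\Big[\frac{d+1}2|u_j|-\Big(n_j+w-\frac{d+1}2\Big)u_j\Big]\ge\min(w,1-w)\sum_j|u_j|.$$
A finite convex function that tends to infinity along every ray from the origin has bounded sublevel sets. So $Y_\kappa$ has exactly one critical point, which is its minimizer.

Finally, the function $y\mapsto(d+1)\arctan(2y)+\sum_l\arctan(y-u_l)$ is strictly increasing. By (11), the $u_j$ are ordered like the $\kappa_j$. ∎

## Appendix C: Proof of Theorems 3 and 4

Fix $\kappa$, and let $Q(y)=\prod_j(y-u_j)$. By (11), different sets $\kappa$ give different polynomials $Q$.

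For $b>0$, an argument of $u-ib$ is $\arctan(u/b)-\pi/2$. So (11) shows that
$$Z_j=\omega\big(u_j-\tfrac i2\big)^{d+1}Q(u_j-i)$$
has argument $\pi(\kappa_j-N-d)-\pi/2$. Hence $\overline{Z_j}=-Z_j\ne0$.

Let $\Gamma(t)$ be the product over $j$ in the definition (13) of $E_\kappa$. Then $\Gamma(0)=1$, and $\Gamma(-2\pi\eta)$ is a constant multiple of $1/\big(Q(\eta+\frac i2)Q(\eta-\frac i2)\big)$.

### A. An orthogonality relation

The function $e^{2\pi w\eta}(1-\zeta)\zeta^r$ has leading term $-(2\pi\eta)^{-r-1}$ at $0$. So there is a unique monic real polynomial $\Lambda$ of degree $d$ such that
$$
e^{2\pi w\eta}(1-\zeta)\Lambda(\zeta)+(2\pi\eta)^{-d-1}\Gamma(-2\pi\eta)\quad\text{is holomorphic at }0.\tag{30}
$$
We claim that
$$
\int_{\mathbb R}F\,Q\,\Lambda(\sigma)\,\rho\,\mathrm dy=0\qquad\text{for every polynomial }F\text{ of degree less than }N+d.\tag{31}
$$

Since $\omega\ne\bar\omega$, the map $\nabla$ is a degree-preserving bijection on polynomials. Write $FQ=\nabla P$, where $\deg P\le2N+d-1$. By (27) and (30), the integral in (31) is a constant multiple of the residue at $0$ of
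$$\frac{P(\eta)}{\eta^{d+1}Q(\eta+\frac i2)Q(\eta-\frac i2)}.$$
This function is $O(\eta^{-2})$ at infinity, so its residues add up to zero. Its other poles are at most simple and lie at $u_j\mp i/2$. The residues at such a pair add up to
$$\frac{\omega P(u_j-\frac i2)}{Q'(u_j)Z_j}+\frac{\bar\omega P(u_j+\frac i2)}{Q'(u_j)\overline{Z_j}}=\frac{\nabla P(u_j)}{Q'(u_j)Z_j}=0.$$
This proves (31).

By (31), the function $Q\Lambda(\sigma)$ changes sign at least $N+d$ times on $\mathbb R$. Since $\sigma$ is an increasing bijection onto $(0,1)$, the polynomial $\Lambda$ must have $d$ distinct zeros $\alpha_1<\dots<\alpha_d$ in $(0,1)$.

Suppose that another index set, with polynomial $\tilde Q\ne Q$, gave the same $\Lambda$. Then (31) would hold with $Q-\tilde Q$ in place of $Q$. But $(Q-\tilde Q)\Lambda(\sigma)$ has fewer than $N+d$ real zeros, which is a contradiction. So different sets $\kappa$ give different polynomials $\Lambda$.

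### B. The eigenvalue equation

Let $\Phi=\prod_aQ(y_a)$. By (8), $R\Phi=(-1)^{Nd}X_\kappa$, and this is nonzero by Theorem 1. Let $\Psi=\prod_aF(y_a)$, where $F$ is a real polynomial of degree at most $N$. Such products span $\mathcal S_N$.

For $0\le j<d$, put
$$\phi_j(h)=\int_{\mathbb R}y^jFQ\,h(\sigma)\,\rho\,\mathrm dy.$$
By (31), $\phi_j(\Lambda)=0$. Andréief's identity gives
$$I_s(\Phi\Psi)=C'\det\big[\phi_j\big(t^rq_s(t)\big)\big]_{j,r=0}^{d-1},$$
with $C'$ independent of $s$.

Each $t^rq_s(t)$ has degree at most $d$, so it may be replaced by its remainder modulo $\Lambda$. Multiplication by $q_s$ on $\mathbb C[t]/(\Lambda)$ has determinant $\prod_aq_s(\alpha_a)$. As $q_1=1$, we get
$$I_s(\Phi\Psi)=\prod_aq_s(\alpha_a)\cdot I_1(\Phi\Psi).$$
By Theorem 1, this means that
$$\sum_ks^k\boldsymbol B_k\boldsymbol x_\kappa=\prod_aq_s(\alpha_a)\,\boldsymbol x_\kappa.$$
So $\boldsymbol x_\kappa$ is an eigen-tensor of every $\boldsymbol B_k$, and (15) holds.

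The polynomial (15) determines $\Lambda$, so different sets $\kappa$ have different joint eigenvalues. The $\boldsymbol B_k$ are Hermitian, and hence the $|\mathcal N|$ tensors $\boldsymbol x_\kappa$ form an orthogonal basis. This proves Theorem 4, and all of Theorem 3 except (14).

### C. The closed formula

As $\eta$ runs counterclockwise around a small circle about $0$, the point $\zeta(\eta)$ runs clockwise around a large curve. Also $\zeta'=2\pi\zeta(1-\zeta)$. For any $\zeta_0\in\mathbb C$, Cauchy's formula therefore gives
$$\Lambda(\zeta_0)=-\operatorname*{Res}_{\eta=0}\frac{\Lambda(\zeta)\,\zeta'}{\zeta-\zeta_0}=-2\pi\operatorname*{Res}_{\eta=0}\frac{(1-\zeta)\Lambda(\zeta)}{1-\zeta_0+\zeta_0e^{-2\pi\eta}}.$$
Use (30) and substitute $t=-2\pi\eta$ to obtain
$$\Lambda(\zeta_0)=(-1)^d\,[t^d]\,\frac{e^{wt}\,\Gamma(t)}{1-\zeta_0+\zeta_0e^t}.$$
For $|s|<1$, choose $\zeta_0=s/(s-1)$. Then
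$$\prod_aq_s(\alpha_a)=(s-1)^d\Lambda(\zeta_0)=(1-s)^{d+1}\,[t^d]\,\frac{e^{wt}\,\Gamma(t)}{1-se^t}=(1-s)^{d+1}\sum_{l\ge0}s^lE_\kappa(w+l).$$
Comparing the coefficients of $s^k$ with those in (15) gives (14). ∎
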